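\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\noindent\textsc{Proof:}}{\mbox{ }\hfill$\Box$\vspace{2mm}}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ls}{\lambda^S}
\newcommand{\lo}{\lambda^O}
\newcommand{\ab}{\bar a}
\newcommand{\wb}{\bar w}
\newcommand{\tb}{\bar\tau}
\newcommand{\bt}{\tilde b}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{\sc Sharp Bounds on the Cost of Annuitizing Only at the Safe Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find how much an individual who minimizes her probability of lifetime ruin
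can lose by buying a deferred annuity only at the safe level. The interest rate
is constant, and the Sharpe ratio is any bounded adapted process. The minimum
probability of ruin under this rule at wealth $w$ is at most the unrestricted
minimum at wealth $\gamma w$, for an explicit $\gamma<1$ that does not depend
on the risky asset. For every contract, we construct complete markets showing
that $\gamma$ cannot be increased. If the pricing hazard rate is
non-decreasing, the worst case is $\gamma\approx0.832$. When the same rule for
immediate annuities is compared with a fair tontine, the sharp constant is the
price of a joint-life annuity divided by that of a single-life annuity, which
is at least $1/2$ for a non-decreasing hazard rate. If the Sharpe ratio and the
hazard rates are constant, the best uniform constant in this last comparison is
$1-1/e$.
\end{abstract}

\section{Introduction}

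In this paper, we ask how far one can improve on the simplest rule for buying a
life annuity: buy nothing until wealth reaches the {\it safe level}, at which
all future consumption can be guaranteed, and then buy all that is needed. We
call this the {\it safe-level rule}, and we judge it by the probability of
running out of money before death. The rule gives up every mortality credit
until the last moment, although such credits are the reason that a consumer
annuitizes fully in \cite{yaari} and \cite{davidoff}.

\cite{young04} minimized the probability of lifetime ruin in a Black--Scholes
market without annuities. \cite{mmy} added immediate annuities and showed that
the safe-level rule is optimal. The work closest to ours is \cite{by}, in which
the annuity starts paying at a fixed future date. Their Theorem 4.1 asserts the
optimality of the rule for constant coefficients, conditionally on a
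differential inequality that they check numerically. Their final section
proposes, without proof, a similar rule for an individual who expects a pension
and can also buy immediate annuities. Other contracts can do better than the
rule: \cite{wy} show that an individual who cannot borrow against her annuity
buys below the safe level if she can surrender it cheaply. Under expected
utility, deferred annuities may be bought gradually; see \cite{hmy} and
\cite{habib}. We know of no earlier bound on the loss from the safe-level rule
that holds uniformly over markets.

We determine the worst-case loss exactly. Let $\psi$ be the minimum probability
of lifetime ruin, and let $\Psi$ be the minimum under the safe-level rule. For
a constant interest rate, a deterministic pricing hazard rate, and any bounded
adapted Sharpe ratio, we prove that
\begin{equation}\label{intro}
\Psi(w/\gamma)\le\psi(w)\le\Psi(w)
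\qquad\text{and}\qquad
1-\Psi(w)\ge\gamma\,\bigl(1-\psi(w)\bigr),
\end{equation}
with an explicit $\gamma$. For each contract, $\gamma$ is the largest constant
for which the first bound holds in all these markets. The same is true of the
second bound if the individual's own hazard rate is not too high. The following
table gives the smallest possible $\gamma$ for three comparisons.

\begin{center}
\small
\begin{tabular}{lllc}
\hline
The rule buys & The competitor may use & Pricing hazard & Worst $\gamma$\\
\hline
deferred annuity & the same annuity, in any way & non-decreasing & $0.832\ldots$\\
immediate annuity & immediate and deferred annuities & constant & $0.869\ldots$\\
immediate annuity & a fair tontine (no future pension) & non-decreasing & $1/2$\\
\hline
\end{tabular}
\end{center}

\noindent The first line is the problem of \cite{by}. The bound does not use
their differential inequality, and it shows that no purchasing strategy saves
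more than $16.8\%$ of the wealth that their rule needs. The matching example
shows that exact optimality of the rule cannot be extended to random drifts for
any contract.

Several of our tools are borrowed. That a partial purchase lowers the ratio of
wealth to uncovered consumption underlies \cite{mmy} and Section 2.2 of
\cite{by}. Measuring an annuity by equivalent wealth follows \cite{mpwb}, and
the use of digital options to reach a goal follows \cite{browne}. Our examples
make all purchase dates equally costly, a standard device in rent-or-buy
problems; the ratio $e/(e-1)$ is known there from \cite{karlin}. The new step
is to measure the competitor's wealth against an artificial liability,
discounted at the spread at which the rule gives up mortality credits. This one
spread yields both the lower bound and the markets that match it.

The paper is organized in the following way. In Section 2, we describe the
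model and give a motivating example. In Section 3, we prove a pathwise
comparison lemma and deduce (\ref{intro}). In Section 4, we construct the
extremal markets and find the constants in the table. In Section 5, we show
that $1/2$ becomes $1-1/e$ when the coefficients are constant. Section 6
contains a numerical example, and Section 7 concludes.

\section{Lifetime Ruin and the Safe-Level Rule}

In this section, we specify the financial market and three annuity problems.
Then, we explain informally where the constants come from.

\subsection{Financial model}

The current time is $0$. The riskless asset earns interest at a constant rate
$r\ge0$. The cumulative excess return $R$ of the risky asset satisfies
\begin{equation}
dR_s=\sigma(\theta_s\,ds+dB_s),\qquad R_0=0,
\end{equation}
in which $\sigma>0$ and the Sharpe ratio $\theta$ is bounded and progressively
measurable. Here, $B$ is a Brownian motion for a filtration $\{\F_s\}$ that
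satisfies the usual conditions, with $\F_0$ trivial. The filtration may be
larger than that of $B$. We call any such specification a {\it market}. The
market of \cite{by} has $\theta\equiv(\mu-r)/\sigma$. An investment strategy
$\pi$, the amount held in the risky asset, is progressively measurable with
$\int_0^s\pi_u^2\,du<\infty$ almost surely for all $s$.

The individual's time of death is independent of $\F_\infty$. Its survival
function $p^S$ is continuous and positive, with $p^S(0)=1$ and $p^S(\infty)=0$.
If her money runs out at time $\tau_0$, her probability of lifetime ruin is,
therefore, $\E[p^S(\tau_0)]$.

Annuities are priced with a deterministic hazard rate $\lo(s)$ that is
continuous and bounded away from zero. Write $p(s)=\exp(-\int_0^s\lo)$. For a
fixed date $T\ge0$, define
\begin{equation}
\ab(s)=\int_{s\vee T}^\infty e^{-r(u-s)}\frac{p(u)}{p(s)}\,du,
\qquad
b(s)=\int_s^{s\vee T}e^{-r(u-s)}\,du .
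\end{equation}
These are the prices of a unit life annuity starting at $s\vee T$ and of a
riskless unit income until $T$. The individual consumes at the rate $c>0$, and
she already owns a life income $A\in[0,c)$ that starts at $T$. Without further
purchases, her net consumption is $n(s)=c-A\one_{\{s\ge T\}}$.

\subsection{Three annuity problems}

In the first two problems, $T>0$. Let $A_s$ be the deferred income and $I_s$
the immediate income owned at time $s$. Both are adapted, right-continuous and
non-decreasing, with $A_{0-}=A$, $I_{0-}=0$, and $A_s=A_{T-}\le c$ for
$s\ge T$. Net consumption is
\begin{equation}
k_s=\bigl(c-I_s-A_s\one_{\{s\ge T\}}\bigr)^+ .
\end{equation}
If $P$ denotes the cumulative premiums paid, wealth follows
\begin{equation}\label{wealth}
dX_s=(rX_s-k_s)\,ds+\pi_s\,dR_s-dP_s,\qquad X_{0-}=w .
\end{equation}
A purchase cannot exceed current wealth. Once $k_s=0$, the individual stops
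trading and is never ruined. Otherwise, $\tau_0$ is the first time at which
$X_s=0$.

\medskip
\noindent{\bf Problem 1} (Section 3 of \citealp{by}). Only the deferred
annuity is sold, so $I\equiv0$ and $dP_s=\ab(s)\,dA_s$. Set
\begin{equation}
\wb=c\,b+(c-A)\ab,\qquad h=\lo\,\frac{(c-A)\ab}{\wb}.
\end{equation}
Before $T$, $\wb$ is the safe level. After $T$, nothing is sold, and $\wb$ is
only an auxiliary function.

\medskip
\noindent{\bf Problem 2} (Section 6 of \citealp{by}). The hazard rate $\lo$ is
constant, and $\rho=r+\lo$. Immediate annuities are also sold, at all times, so
$dP_s=\ab(s)\,dA_s+dI_s/\rho$. The individual can become safe by buying
immediate income $c$, or by buying $c-A$ and paying the rest from the riskless
asset until $T$. Set
\begin{equation}
\wb=A\min\Bigl(b,\frac1\rho\Bigr)+\frac{c-A}{\rho},
\qquad
h=\begin{cases}\lo(c-A)/(\rho\wb),& b<1/\rho,\\ \lo,& b\ge1/\rho.\end{cases}
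\end{equation}

\medskip
\noindent{\bf Problem 3.} Here, $T=A=0$, and immediate annuities are sold at
all times. Set $\wb=c\,\ab$ and $h=\lo$. The individual may pledge any
progressively measurable amount $N_s\in[0,X_s]$ to be forfeited at death, and
she earns fair mortality credits on it:
\begin{equation}\label{tontine}
dX_s=\bigl(rX_s+\lo(s)N_s-c\bigr)ds+\pi_s\,dR_s,\qquad X_0=w .
\end{equation}
Ruin occurs when $X$ reaches $0$. The choice $N=X$ is a fair tontine, in the
spirit of the actuarial notes of \cite{yaari}. Fairly priced annuities are also
covered, by counting their reserves in both $X$ and $N$.

\medskip
In each problem, a {\it safe-level strategy} buys nothing at first, so that
wealth follows
\begin{equation}\label{W}
dW_s=(rW_s-n(s))\,ds+\pi_s\,dR_s .
\end{equation}
At $\tb=\inf\{s\ge0:W_s\ge\wb(s)\}$, it makes the purchase that eliminates
ruin; in Problem 1, this is possible only if $\tb<T$. Let $\Psi(w)$ be the
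infimum of $\E[p^S(\tau_0)]$ over safe-level strategies with initial wealth
$w$, as in equation (4.27) of \cite{by}. Let $\psi(w)$ be the infimum over all
strategies. Clearly, $\psi\le\Psi$.

In all three problems, differentiation gives
\begin{equation}\label{ode}
\wb'=(r+h)\wb-n\quad\text{a.e.},\qquad 0<h\le\lo .
\end{equation}
Thus, $h$ is the extra return needed to keep pace with the safe level without
buying. Define
\begin{equation}
H(s)=e^{-\int_0^sh},\qquad G(s)=e^{-\int_0^s n/\wb},\qquad
\bt(s)=\int_s^{s\vee T}e^{-r(u-s)}\frac{H(u)}{H(s)}\,du .
\end{equation}
From (\ref{ode}),
\begin{equation}\label{HG}
e^{-rs}H(s)\wb(s)=\wb(0)G(s),\qquad e^{-rs}H(s)n(s)=-\wb(0)G'(s).
\end{equation}
After $T$, $h=\lo$ and $\wb$ is bounded, so both $H$ and $G$ decrease to $0$.
For $s<T$, we also have
\begin{equation}\label{bt}
\bt'=(r+h)\bt-1,\qquad \bt<b,\qquad
c\,\bt(s)=\wb(s)\Bigl(1-\frac{G(T)}{G(s)}\Bigr).
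\end{equation}

\subsection{A motivating example}

The following calculation is only motivation; Section 4 gives a rigorous
version. Imagine a bond that yields $r+h$ and becomes worthless in a default
that almost never happens. If a follower of the rule puts all her wealth in
this bond, then by (\ref{ode}) her shortfall $\wb-W$ grows at the rate $r+h$.
She never reaches the safe level.

A competitor in Problem 1 can instead buy the income $c-A$ at once, and use the
bond to pay for consumption until $T$. She needs only
$c\,\bt(0)+(c-A)\ab(0)$. As a fraction of the safe level, this equals
\begin{equation}\label{g1}
\gamma_1=\frac{c\,\bt(0)+(c-A)\ab(0)}{\wb(0)}
=1+\frac{(c-A)\ab(0)}{\wb(0)}-\exp\Bigl(-\int_0^T\frac{c\,ds}{\wb(s)}\Bigr).
\end{equation}
In Problem 2, she buys the immediate income $c-A$ at once. In Problem 3, she
holds the bond inside the tontine and earns $r+2\lo$. The corresponding
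fractions are
\begin{equation}\label{g23}
\gamma_2=\frac{A\,\bt(0)+(c-A)/\rho}{\wb(0)},
\qquad
\gamma_3=\frac{\int_0^\infty e^{-rs}p(s)^2\,ds}{\int_0^\infty e^{-rs}p(s)\,ds}.
\end{equation}
We take (\ref{g1}) and (\ref{g23}) as definitions. In actuarial notation,
$\gamma_3=\ab_{xx}/\ab_x$: the default acts as the death of an independent
second life of the same age. By (\ref{bt}), $\gamma_1<1$ always, and
$\gamma_2<1$ exactly when $A>0$.

\section{A Lower Bound for the Probability of Ruin}

In this section, we show that no market gives the competitor a greater
advantage than the one in the example.

\subsection{Comparison lemma}

The following lemma takes the place of a verification argument. An inequality
between differentials means that the difference is the differential of a
non-decreasing process, and it includes any jump at time $0$.

\begin{lemma}\label{lem:comp}
Let $\tau$ be a stopping time. Let $X$, $Z$ and $P$ be adapted and
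right-continuous with left limits, with $Z$ of finite variation, $P$
non-decreasing, $X_{0-}=w\ge0$, and $Z_{0-}=z>0$. Let $\pi$ be an investment
strategy, let $k$ be bounded and progressively measurable, and let $\beta\ge0$
be a continuous function. Suppose that, on $[0,\tau)$,
\begin{enumerate}
\item $X\ge0$ and $dX=((r+\beta)X-k)\,ds+\pi\,dR-dP$;
\item $dZ\ge((r+\beta+h)Z-k)\,ds-dP$;
\item $k\wb\ge nZ$.
\end{enumerate}
If $w'/\wb(0)>w/z$, then there are $\eps>0$ and an investment strategy
$\tilde\pi$ for which the solution of (\ref{W}) with $W_0=w'$ satisfies
\begin{equation}\label{comp}
0<\frac{X_s+\eps}{Z_s}\le\frac{W_s}{\wb(s)}<1,\qquad 0\le s<\tb\wedge\tau .
\end{equation}
\end{lemma}

\begin{proof}
If $w'\ge\wb(0)$, then $\tb=0$, and there is nothing to prove. Otherwise,
choose $\eps>0$ with $(w+\eps)/z<w'/\wb(0)<1$. The process
$Y_s=X_s+\eps\exp\int_0^s(r+\beta)$ satisfies the same equation as $X$, and
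$Y\ge X+\eps$. Let $\nu=\tau\wedge\inf\{s\ge0:Z_s\le Y_s\}$. On $[0,\nu)$, we
have $\eps\le Y<Z$, so
\begin{equation}\label{mimic}
\tilde\pi_s=\frac{\wb(s)}{Z_s}\,\pi_s\,\one_{\{s<\nu\}}
\end{equation}
is an investment strategy.

Put $\zeta=W/\wb$ and $\xi=Y/Z$. On $[0,\nu)$, equation (\ref{ode}) gives
\begin{equation}
d\zeta=-\Bigl[h\zeta+\frac n\wb(1-\zeta)\Bigr]ds+\frac\pi Z\,dR .
\end{equation}
By Assumptions 1 and 2, the continuous part of $\xi$ satisfies
\begin{equation}
\begin{split}
d\xi^{(c)}&\le-\Bigl[h\xi+\frac kZ(1-\xi)\Bigr]ds-\frac{1-\xi}{Z}\,dP^{(c)}
+\frac\pi Z\,dR\\
&\le-\Bigl[h\xi+\frac n\wb(1-\xi)\Bigr]ds+\frac\pi Z\,dR,
\end{split}
\end{equation}
in which the second line uses $\xi<1$ and Assumption 3. No jump of $\xi$ is
positive, because $0<Z_{s-}\le Z_s+\Delta P_s$ and, hence,
\[
\xi_{s-}\ge\frac{Y_s+\Delta P_s}{Z_s+\Delta P_s}\ge\xi_s .
\]
The stochastic integrals cancel in $\zeta-\xi$, and we obtain
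$d(\zeta-\xi)\ge(n/\wb-h)(\zeta-\xi)\,ds$. It follows that
\begin{equation}\label{gap}
\zeta_s-\xi_s\ge\frac{H(s)}{G(s)}\Bigl(\frac{w'}{\wb(0)}-\frac{w+\eps}{z}\Bigr)>0,
\qquad s<\nu .
\end{equation}

It remains to show that $\tb\wedge\tau\le\nu$. Suppose $\nu<\tau$. Then,
$Z_\nu\le Y_\nu$. Since $Z-Y$ starts positive and has no negative jumps,
$\nu>0$ and $\xi_{\nu-}=1$. By (\ref{gap}), $\zeta_\nu>1$, so $\tb<\nu$.
\end{proof}

We also need to convert a loss of wealth into a loss of probability.

\begin{lemma}\label{lem:bet}
If $0<v<w$, then $1-\Psi(v)\ge(v/w)(1-\Psi(w))$.
\end{lemma}

\begin{proof}
Fix $w''>w$ and a small $\delta>0$. Let $\Q$ be the Girsanov measure on
$\F_\delta$ under which $R/\sigma$ is a Brownian motion. Choose an event
$E_\delta$ of the form $\{R_\delta>\text{constant}\}$ with
$\Q(E_\delta)=(v-2c\delta)/w''$. Starting from $v$, the individual sets aside
$2c\delta$ for consumption and replicates the payoff $w''\one_{E_\delta}$ at
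time $\delta$. Her wealth stays positive on $[0,\delta]$. If it meets the safe
level, she buys and is safe. Because $\theta$ is bounded,
$\P(E_\delta)\to v/w''$ as $\delta\to0$.

If $w\ge\wb(0)$, then she is safe on $E_\delta$ for small $\delta$, and
$1-\Psi(v)\ge v/w''$. If $w<\wb(0)$, take any safe-level strategy from $w$,
with wealth $W$ and ruin time $\tau_0$. With probability tending to $1$, that
strategy is neither ruined nor safe by time $\delta$, and $W_\delta\le w''$. On
the intersection of this event with $E_\delta$, let her copy its investments
from time $\delta$ onward, until she is safe. Her wealth dominates $W$, so she
is safe no later and ruined no earlier. Thus,
\[
1-\Psi(v)\ge\E\bigl[\one_{E_\delta}(1-p^S(\tau_0))\bigr]-o(1).
\]
By backward martingale convergence,
$\E[p^S(\tau_0)\mid\F_\delta]\to\E[p^S(\tau_0)]$ in $L^1$. Therefore, the right
side tends to $(v/w'')(1-\E[p^S(\tau_0)])$. Optimize over the strategy, and in
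both cases let $w''\downarrow w$.
\end{proof}

\subsection{The lower bound}

\begin{thm}\label{thm:lower}
Consider Problem $i\in\{1,2,3\}$ in any market, and let $w>0$. For every
strategy with initial wealth $w$ and every $w'>w/\gamma_i$, there is a
safe-level strategy with initial wealth $w'$ that is, almost surely, ruined no
earlier. Moreover,
\begin{equation}\label{main1}
\Psi(w/\gamma_i)\le\psi(w)\le\Psi(w)
\end{equation}
and
\begin{equation}\label{main2}
1-\Psi(w)\ge\gamma_i\bigl(1-\psi(w)\bigr).
\end{equation}
In particular, $\Psi(w)-\psi(w)\le1-\gamma_i$.
\end{thm}

\begin{proof}
Let the given strategy have wealth $X$ and ruin time $\tau_0$. In each problem,
we apply Lemma \ref{lem:comp} with a process $Z$ for which $z=\gamma_i\wb(0)$.
By (\ref{comp}), $W$ is then positive on $[0,\tb\wedge\tau)$. When
$\tau=\tau_0$, this proves the first assertion.

\smallskip
{\it Problem 1.} Take $\tau=\tau_0\wedge T$, $\beta=0$, and
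\begin{equation}
Z_s=c\,\bt(s)+(c-A_s)\ab(s).
\end{equation}
Before $T$, we have $k=n=c$ and $Z\le\wb$, so Assumption 3 holds. Also,
\[
dZ=\bigl[(r+h)Z-c+(\lo-h)(c-A_s)\ab\bigr]ds-dP,
\]
which gives Assumption 2 because $h\le\lo$.

We must continue the strategy on the event $\{\tb\wedge\tau_0\ge T\}$. Let
$s\uparrow T$ in (\ref{comp}). We find that $(c-A_T)\ab(T)\ge\eps$, so
$K=(c-A)/(c-A_T)$ is bounded, and that $W_T\ge K(X_T+\eps)$. Invest $K\pi$ on
$[T,\tau_0)$. Then, $d(W-KX)=r(W-KX)\,ds$, and $W$ remains positive until
$\tau_0$.

\smallskip
{\it Problem 2.} Take $\tau=\tau_0$ and $\beta=0$. Let $g_s=(c-I_s-A_s)^+$ be
the consumption after $T$ that is still uncovered, and set
\begin{equation}
Z_s=g_s\bigl(1/\rho-\bt(s)\bigr)+k_s\,\bt(s).
\end{equation}
Before $T$, we have
\begin{equation}\label{sand}
0\le1/\rho-\bt\le\ab .
\end{equation}
The first inequality follows from $c\,\bt\le\wb\le c/\rho$, and the second from
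$r+h\le\rho$. A unit of immediate income lowers each of $g$ and $k$ by at most
one. A unit of deferred income lowers $g$ by at most one and does not change
$k$ before $T$. By (\ref{sand}), no purchase lowers $Z$ by more than its
premium. The jump of $k$ at $T$ has no effect on $Z$, since $\bt(T)=0$. After
$T$, we have $k=g$ and $Z=g/\rho$. At all times, the remaining drift of $Z$
equals
\[
(k-g)\bigl((r+h)\bt-1\bigr)=(r+h)Z-k+g\Bigl(1-\frac{r+h}{\rho}\Bigr)\ge(r+h)Z-k .
\]
Thus, Assumption 2 holds. Before $T$, $g\le k(c-A)/c$ and
$\bt\le\min(b,1/\rho)$, so
\[
Z\le\frac kc\Bigl(\frac{c-A}{\rho}+A\bt\Bigr)\le\frac kc\,\wb .
\]
After $T$, $k\wb=g(c-A)/\rho=nZ$. Thus, Assumption 3 holds.

\smallskip
{\it Problem 3.} Take $\tau=\tau_0$, $\beta=\lo$, $k=c$, $dP=\lo(X-N)\,ds$, and
\begin{equation}
Z_s=c\int_s^\infty e^{-r(u-s)}\frac{p(u)^2}{p(s)^2}\,du .
\end{equation}
Then, $Z'=(r+2\lo)Z-c$ and $Z\le\wb$, so all three assumptions hold.

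\smallskip
We have shown that $\Psi(w')\le\psi(w)$ for all $w'>w/\gamma_i$. For
$0<v\le w/\gamma_i$, Lemma \ref{lem:bet} now gives
$1-\Psi(v)\ge(v/w')(1-\psi(w))$. Let $w'\downarrow w/\gamma_i$. The choices
$v=w/\gamma_i$ and $v=w$ yield (\ref{main1}) and (\ref{main2}), respectively.
\end{proof}

\begin{remark}
By (\ref{comp}) and (\ref{mimic}), the proportion $\tilde\pi/W$ equals $\pi/X$
times a number in $[0,1]$. The same holds after $T$ in Problem 1. Therefore,
the first assertion of the theorem remains true if borrowing and short sales
are forbidden. That assertion also uses no property of the time of death.
\end{remark}

\section{Sharpness of the Lower Bound}

In this section, we first build the bond of Section 2.3, approximately, from one
Brownian motion. We then show that the $\gamma_i$ cannot be increased, and we
find their smallest values.

\subsection{A family of complete markets}

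\begin{lemma}\label{lem:market}
For each $\eps\in(0,1)$, there are a market with $\theta\ge0$, a measure
$\Q\sim\P$ under which $R/\sigma$ is a Brownian motion generating the
filtration, and a stopping time $\chi$ such that, for all $s\ge0$,
\begin{equation}\label{market}
\P(\chi<\infty)\le\eps,\qquad \Q(\chi>s)\le H(s)+\eps,\qquad
D_s\le\frac{1+\eps}{H(s)} .
\end{equation}
Here, $D$ is the density process of $\P$ with respect to $\Q$.
\end{lemma}

\begin{proof}
Start with a Brownian motion $\tilde B$ under $\Q$ and its augmented
filtration. Define $0=t_0<\dots<t_J$ by $H(t_j)=(1+\eps)^{-j}$, with $J$ so
large that $H(t_J)\le\eps$. The variables
$V_j=(\tilde B_{t_j}-\tilde B_{t_{j-1}})/\sqrt{t_j-t_{j-1}}$ are independent
standard normals. Choose $v_*$ with $\Q(V_1>v_*)=1/(1+\eps)$. Let $\chi$ be the
first $t_j$ for which $V_j\le v_*$, and let $\chi=\infty$ if there is none. For
$s\in[t_{j-1},t_j)$, we have $\Q(\chi>s)=H(t_{j-1})\le(1+\eps)H(s)$. For
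$s\ge t_J$, we have $\Q(\chi>s)\le\eps$. This proves the second inequality.

For $M>0$, set
\[
f(v)=\frac{1+\eps}{1+e^{-M(v-v_M)}},
\]
in which $v_M$ is determined by $\E^\Q f(V_1)=1$. As $M\to\infty$, $v_M\to v_*$.
Thus, we can fix $M$ with $\E^\Q[f(V_1)\one_{\{V_1\le v_*\}}]\le\eps/J$. Define
$d\P/d\Q=\prod_{j=1}^Jf(V_j)$. A union bound gives the first inequality. On
$[t_{j-1},t_j]$, we have $D_s\le(1+\eps)^j\le(1+\eps)/H(s)$, and $D$ is constant
after $t_J$. This gives the third.

Finally, $0<f'\le Mf$, and Gaussian convolution preserves this inequality. By
It\^o's formula, $dD=D\theta\,d\tilde B$, with
$0\le\theta\le M/\sqrt{t_j-t_{j-1}}$ on the $j$th interval and $\theta=0$ after
$t_J$. By Girsanov's theorem, $B=\tilde B-\int\theta\,ds$ is a $\P$-Brownian
motion. Put $R=\sigma\tilde B$, and adjoin an independent time of death.
\end{proof}

\subsection{The constants cannot be increased}

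\begin{thm}\label{thm:sharp}
Fix Problem $i\in\{1,2,3\}$ and its data $r,\sigma,c,A,T,\lo,p^S$. Let
$\psi_\eps$ and $\Psi_\eps$ be the two minimum probabilities of ruin in the
market of Lemma \ref{lem:market}. Then,
\begin{align}
\lim_{\eps\to0}\psi_\eps(w)&=0\quad\text{for }w>\gamma_i\wb(0),\label{s1}\\
\liminf_{\eps\to0}\Psi_\eps(w)&>0\quad\text{for }0<w<\wb(0).\label{s2}
\end{align}
Consequently, $\gamma_i$ is the largest constant for which (\ref{main1}) holds
in all markets. If, in addition, $p^S\ge G$, then
\begin{equation}\label{s3}
\lim_{\eps\to0}\Psi_\eps(w)=1-\frac{w}{\wb(0)}\quad\text{for }0<w<\wb(0).
\end{equation}
In that case, $\gamma_i$ is also the largest constant in (\ref{main2}), and the
supremum of $\Psi(w)-\psi(w)$ over all markets and all $w$ equals $1-\gamma_i$.
\end{thm}

\begin{proof}
We begin with (\ref{s1}). In Problem 1, buy the deferred income $c-A$ at time
$0$. By martingale representation under $\Q$, the consumption stream
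$c\one_{\{s<\chi\wedge T\}}$ can be replicated with non-negative wealth at the
cost
\[
c\int_0^Te^{-rs}\Q(\chi>s)\,ds\le c\,\bt(0)+cT\eps .
\]
In Problem 2, buy the immediate income $c-A$, and replicate
$A\one_{\{s<\chi\wedge T\}}$ in the same way. In Problem 3, take $N=X$. Then,
$d(e^{-rs}pX)=e^{-rs}p\,(-c\,ds+\pi\,dR)$, so $c\one_{\{s<\chi\}}$ can be
replicated at the cost
\[
c\int_0^\infty e^{-rs}p(s)\Q(\chi>s)\,ds\le(\gamma_3+\eps)\wb(0).
\]
In each problem, the total cost is less than $w$ for small $\eps$. Keep the
surplus invested without market risk. Ruin cannot occur on $\{\chi=\infty\}$,
so $\psi_\eps(w)\le\eps$.

Next, take any safe-level strategy from $w<\wb(0)$, and let
$\nu=\tb\wedge\tau_0$. In Problem 1, we allow $\tb\ge T$ here. The process
$e^{-rs}W_s+\int_0^se^{-ru}n(u)\,du$, stopped at $\nu$, is a non-negative
$\Q$-local martingale. Hence,
\[
w\ge\E^\Q\Bigl[\int_0^\nu e^{-rs}n(s)\,ds
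+e^{-r\tb}\wb(\tb)\one_{\{\tb<\tau_0\}}\Bigr].
\]
Use $1+\eps\ge D_sH(s)$ in each term, change the measure to $\P$, and apply
(\ref{HG}) to obtain
\[
(1+\eps)w\ge\wb(0)\,\E\bigl[1-G(\nu)+G(\tb)\one_{\{\tb<\tau_0\}}\bigr]
\ge\wb(0)\,\E\bigl[1-G(\tau_0)\bigr].
\]
Thus, every safe-level strategy satisfies
\begin{equation}\label{EG}
\E[G(\tau_0)]\ge1-(1+\eps)\frac{w}{\wb(0)} .
\end{equation}
Let $\eta=(1-w/\wb(0))/3$, and choose $s_0$ with $G(s_0)=\eta$. For small
$\eps$, the right side of (\ref{EG}) is at least $2\eta$, which forces
$\P(\tau_0\le s_0)\ge\eta$. Therefore, $\Psi_\eps(w)\ge\eta\,p^S(s_0)$, and
(\ref{s2}) follows. If $\gamma>\gamma_i$, then any
$w\in(\gamma_i\wb(0),\gamma\wb(0))$ satisfies $\Psi_\eps(w/\gamma)>\psi_\eps(w)$
for small $\eps$.

If $p^S\ge G$, then (\ref{EG}) bounds $\Psi_\eps(w)$ from below. Lemma
\ref{lem:bet} and $\Psi_\eps(\wb(0))=0$ give $\Psi_\eps(w)\le1-w/\wb(0)$. This
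proves (\ref{s3}). The final assertions follow by letting
$w\downarrow\gamma_i\wb(0)$; they are immediate if $\gamma_i=1$.
\end{proof}

\begin{remark}\label{rem:cond}
The condition $p^S\ge G$ holds if the individual has a hazard rate
$\ls\le n/\wb$. This covers $\ls\le\lo$ in Problem 2, and also in Problem 3 when
$\lo$ is non-decreasing.
\end{remark}

\subsection{The worst contracts}

\begin{thm}\label{thm:const}
Suppose $\lo$ is non-decreasing (and constant in Problem 2). Then,
\begin{align}
\gamma_1&\ge1-\max_{L>0}\Bigl[\exp\Bigl(-\int_0^L\frac{du}{u+e^{-u}}\Bigr)
-\frac1{1+Le^L}\Bigr],\label{c1}\\
\gamma_2&\ge1-\max_{0<\alpha<1}\alpha(1-\alpha)^{1/\alpha},\label{c2}\\
\gamma_3&\ge1/2 .\label{c3}
\end{align}
Each bound is attained by a contract with $r=0$ and constant $\lo$.
\end{thm}

\begin{proof}
In Problem 1, let $j=c\,b/((c-A)\ab)$ on $[0,T]$, and define $L(s)\ge0$ by
$Le^L=j$. Then, $j(T)=0$, $\wb=(c-A)\ab\,(1+j)$, and
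\[
j'=-\frac{c\,(1+\lo b)}{(c-A)\ab}<0 .
\]
Fix $s$, and put $u=\lo(s)(T-s)$. Clearly, $\lo b\le u$. Since $\lo$ is
non-decreasing, $\lo\ab\le e^{-u}$, so we also have $\lo b\le je^{-u}$. The
first bound is at most $L$ if $u\le L$, and the second is at most $L$ if
$u\ge L$. Thus, $\lo b\le L$, and
\[
\frac c\wb=\frac{-j'}{(1+j)(1+\lo b)}\ge\frac{-j'}{(1+j)(1+L)}
=\frac{-L'}{L+e^{-L}} .
\]
Integrate over $[0,T]$ and substitute into (\ref{g1}). We find that
$1-\gamma_1$ is at most the bracket in (\ref{c1}) at $L=L(0)$. If $r=A=0$ and
$\lo$ is constant, every step is an equality, and $L(0)=\lo T$ is arbitrary. The
bracket is, therefore, positive. It vanishes as $L\to0$ and as $L\to\infty$, so
its maximum is attained.

In Problem 2, we may assume $\alpha=A/c>0$. Let
$q=\wb(T)/\wb(0)\in[1-\alpha,1]$. By (\ref{bt}), $\gamma_2=\alpha(1-G(T))+q$.
Since $-\wb'\le A$, we have $c/\wb\ge-\wb'/(\alpha\wb)$, and so
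$G(T)\le q^{1/\alpha}$. The function $q-\alpha q^{1/\alpha}$ increases on
$[0,1]$. Hence,
\[
\gamma_2\ge\alpha+q-\alpha q^{1/\alpha}\ge1-\alpha(1-\alpha)^{1/\alpha},
\]
with equality if $r=0$ and $\lo T=1$.

In Problem 3, $n/\wb=1/\ab\ge\lo$, so $G\le p$. By (\ref{HG}),
$\gamma_3=-\int_0^\infty p\,G'\,ds\ge-\int_0^\infty GG'\,ds=1/2$. Equality holds
if $r=0$ and $\lo$ is constant.
\end{proof}

Numerically, the right side of (\ref{c1}) is $0.8322$, attained near $L=1.68$.
The right side of (\ref{c2}) is $0.8697$, attained near $\alpha=0.6$.

\section{Tontines in the Black--Scholes Market}

The markets of Section 4 have a random Sharpe ratio. In this section, we find
the best uniform constant for Problem 3 when $\theta>0$, $\lo>0$ and $\ls>0$ are
constants, with $p^S(s)=e^{-\ls s}$. We need an elementary inequality.

\begin{lemma}\label{lem:ineq}
Let $\gamma=1-1/e$. For all $M>0$ and $w\in[0,1]$,
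\begin{equation}
\frac{e^{M(1-w)}-1}{e^M-1}\le(1-\gamma w)^{M+1}.
\end{equation}
\end{lemma}

\begin{proof}
Put $x=M(1-w)$, $t=1-\gamma w\in[1/e,1]$, and $g=w+\log t$. By concavity,
$1-e^{-Mw}\ge w(1-e^{-M})$. Thus, the left side equals
\[
e^{-Mw}\Bigl(1-e^{-x}\,\frac{1-e^{-Mw}}{1-e^{-M}}\Bigr)\le e^{-Mw}(1-we^{-x}).
\]
The right side equals $e^{-Mw}te^{Mg}$, so it is enough to show that
\begin{equation}\label{suff}
we^{-x}+te^{Mg}\ge1 .
\end{equation}
Since $\sum_{k\ge1}\gamma^k/k=1$, we have
\[
g=\sum_{k\ge2}\frac{\gamma^k}{k}(w-w^k)=w(1-w)\sum_{j\ge0}a_jw^j,
\qquad a_j=1-\sum_{k=1}^{j+1}\frac{\gamma^k}{k}>0 .
\]
Here, $a_0>0.36$, $a_1>0.16$, and $a_2>0.08$. Moreover,
\[
3(0.36+0.16w+0.08w^2)\ge1+0.65w\ge t^{-1/2}.
\]
The first inequality holds because $0.08-0.17w+0.24w^2$ has no real root. The
second holds because $t^{-1/2}$ is convex in $w$ and $\sqrt e<1.65$. It follows
that $\sqrt t\,Mg\ge wx/3$. The inequality $e^z\ge1+z$ now gives
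\[
e^{-x}\ge\frac{1+\log3-x}{3},\qquad
te^{Mg}\ge\sqrt t\Bigl(1+\frac{\log t}2\Bigr)+\frac{wx}{3}.
\]
Therefore, the left side of (\ref{suff}) is at least
$w(1+\log3)/3+\sqrt t\,(1+\frac12\log t)$. This function is concave in $w$,
because the second derivative of its last term with respect to $t$ is
$-t^{-3/2}(2+\log t)/8<0$. It equals $1$ at $w=0$. At $w=1$, it equals
$(1+\log3)/3+1/(2\sqrt e)>0.699+0.303>1$.
\end{proof}

\begin{thm}\label{thm:bs}
In Problem 3, suppose $\theta$, $\lo$ and $\ls$ are positive constants. Then,
\begin{equation}\label{bs}
\Psi(w)\le\psi\bigl((1-1/e)\,w\bigr),\qquad w>0 .
\end{equation}
No larger constant works for all parameter values, even if $\ls=\lo$.
\end{thm}

\begin{proof}
Choose units of time and money so that $r+\lo=1$ and $c=1$; then, $\wb\equiv1$.
We may assume $w<1$. Put $m=\theta^2/2$.

Raising $N$ in (\ref{tontine}) raises wealth along every path, so $N=X$ is
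optimal. Thus, $\psi$ is the minimum probability of ruin without annuities when
the interest rate and the rate of consumption both equal $1$. \cite{young04}
shows that this probability is
\begin{equation}\label{young}
\psi(w)=(1-w)^d,\qquad 0\le w\le1,
\end{equation}
in which $d>1$ is the larger root of $d^2-(1+\ls+m)d+\ls=0$. With
$\ell=\ls/d$, this equation reads $m=(d-1)(1-\ell)$. In particular, $0<\ell<1$.

\smallskip
{\it Step 1: an upper bound for $\Psi$.} Let $u$ solve
\begin{equation}\label{uode}
u'=1+\kappa(u)(1-u),\qquad u(0)=0,\qquad \kappa(u)=\frac{d-1}{1-\ell u}.
\end{equation}
The solution increases to $d/(d-1+\ell)$, which lies in $(1,1/\ell)$. Define
\begin{equation}
v(w)=\exp\Bigl(-d\int_{1-w}^1\frac{dy}{u(y)}\Bigr).
\end{equation}
Because $u'(0)=d$, $v$ extends smoothly to $[0,1]$, with $v(0)=1$ and $v(1)=0$.
Evaluating $u$ at $1-w$, we have
\[
\frac{v'}{v}=-\frac du,\qquad \frac{v''}{v}=\frac{d\,(d-u')}{u^2},\qquad
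d-u'=\frac{mu}{1-\ell u}.
\]
Therefore, $v$ is decreasing and convex, and $\ls v=-v'-m(v')^2/v''$.

Consider the Lipschitz feedback strategy
$\sigma\pi=-\theta v'/v''=(\theta/m)(1-\ell u(1-w))$. Under this strategy,
$e^{-\ls s}v(W_s)$ has drift $e^{-\ls s}rW_sv'(W_s)\le0$ until $W$ leaves
$(0,1)$. Optional stopping gives $\Psi\le v$. If $r=0$, the same stopped
process is a bounded submartingale under every investment strategy, so
$\Psi=v$ in that case.

\smallskip
{\it Step 2: comparison with an explicit function.} Since $u'>1$ while $u<1$,
$u$ reaches $1$ at some $y_1\in(0,1)$. Choose $M>0$ with $\log(1+M)/M=y_1$, and
let $U(y)=(1+1/M)(1-e^{-My})$. Then, $U'=1+M(1-U)$, $U(0)=0$, and $U(y_1)=1$. We
claim that $u\le U$. For $a\in[0,1]$, the inverse functions satisfy
\[
u^{-1}(a)-U^{-1}(a)=\int_0^a\Bigl[\frac1{1+\kappa(x)(1-x)}-\frac1{1+M(1-x)}\Bigr]dx .
\]
This difference vanishes at $a=0$ and at $a=1$. Since $\kappa$ is strictly
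increasing, $\kappa-M$ must change sign once in $(0,1)$, from negative to
positive. The difference, therefore, rises and then falls, and it is
non-negative. Thus, $u\le U$ on $[0,y_1]$. Beyond $y_1$, we have $u\ge1$ and
$\kappa(u)>M$, so $u'\le1+M(1-u)$, and again $u\le U$.

By the claim and Lemma \ref{lem:ineq},
\[
v(w)^{1/d}\le\exp\Bigl(-\int_{1-w}^1\frac{dy}{U(y)}\Bigr)
=\Bigl(\frac{e^{M(1-w)}-1}{e^M-1}\Bigr)^{1/(M+1)}\le1-(1-1/e)w .
\]
Together with (\ref{young}), this proves (\ref{bs}).

\smallskip
{\it Step 3: sharpness.} Take $r=0$ and $\ls=\lo=1$, and let $m\to\infty$, so
that $d\to\infty$. From (\ref{uode}), $1-e^{-(d-1)y}\le u(y)\le d/(d-1)$. Hence,
$\Psi(w)^{1/d}\to e^{-w}$ for every $w<1$. If $\Psi(w)\le\psi(\gamma w)$ for all
parameter values, then (\ref{young}) gives $e^{-w}\le1-\gamma w$ for all $w<1$.
Let $w\uparrow1$ to obtain $\gamma\le1-1/e$.
\end{proof}

\section{Numerical Example}

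In this section, we evaluate the bounds for the data used by \cite{by}:
\begin{itemize}
\item $r=\ls=\lo=0.02$;
\item $c=1.5$ and $A=1$;
\item $T=5$.
\end{itemize}
The drift and the volatility of the risky asset are not needed.

In Problem 1, $\wb(0)\approx17.371$ and $(c-A)\ab(0)\approx10.234$. Numerical
integration gives $G(T)\approx0.6029$, so $\gamma_1\approx0.9862$. Thus, at
every level of wealth, the safe-level rule comes within $0.014$ of the minimum
probability of ruin. Alternatively, about $1.4\%$ more initial wealth makes up
the whole loss. These statements hold in every market, including the
Black--Scholes market of their example. The condition of Remark \ref{rem:cond}
is satisfied, so there are markets in which the gap is arbitrarily close to
$1-\gamma_1\approx0.0138$.

In Problem 2, $\wb(0)\approx17.258$ and $\gamma_2\approx0.989$. In Problem 3,
with the same rates, $\gamma_3=(r+\lo)/(r+2\lo)=2/3$. For these rates, then, a
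tontine can save up to a third of the wealth that the rule needs.

\section{Summary and Conclusions}

We found the exact worst-case cost of the safe-level rule over markets with a
constant interest rate and a bounded adapted Sharpe ratio. In the deferred
annuity problem of \cite{by}, the rule is suboptimal in some such market for
every contract. However, if the pricing hazard rate is non-decreasing, the rule
always secures at least $83.2\%$ of the best probability of avoiding ruin. Under
the same assumption, a fair tontine can at most halve the wealth needed by the
rule for immediate annuities. With constant coefficients, it can save at most
the fraction $1/e$. Each of these constants is best possible over the class for
which it is stated.

For Problems 1 and 2, our lower bounds apply to a constant Sharpe ratio, but our
matching examples use a random one. We have not determined the best constants
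for those two problems within the Black--Scholes model.

\end{document}
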